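# Cross-validated iterated penalization for semiparametric regression models: a sharp condition for selection consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated penalization selects covariates in two steps. A Lasso and group Lasso fit is followed by a second fit, whose penalty weights are the norms of the first estimates raised to the power $-\gamma$. Selection consistency is known for theoretically prescribed tuning parameters, whereas applications rely on $V$-fold cross validation. We determine when the cross-validated procedure is consistent. Suppose that $s$ of $p$ covariates have nonzero effects, that the design is well conditioned but otherwise arbitrarily correlated, and that $V$ is fixed. Under regularity conditions, cross validation over a fine grid is selection consistent if
$$s=o\{(\log p)^{1/\gamma-2}(\log\log p)^2\}.$$
An explicit example shows that $o$ cannot be replaced by $O$. For bounded sparsity, consistency over all such designs therefore holds if and only if $\gamma\le1/2$. The customary choice $\gamma=1$ fails.

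**Keywords:** Adaptive Lasso; Cross validation; Iterated penalization; Semiparametric regression; Variable selection

## 1. Introduction

A semiparametric regression model lets some covariates act linearly and others through unknown functions. When many covariates are recorded, one first wants to know which of them matter. Penalization answers this question once its tuning parameters are fixed, so a guarantee for practical use has to cover the way they are chosen.

We study the model
$$Y=\sum_{j=1}^{p_1}\beta_jX_j+\sum_{j=p_1+1}^pf_j(X_j)+\varepsilon,\tag{1}$$
in which $s$ of the $p$ effects are nonzero.

For parametric models, the Lasso needs an irrepresentable condition to select correctly (Zhao and Yu 2006). The adaptive Lasso avoids this condition by reweighting the penalty (Zou 2006; Huang et al. 2008; van de Geer et al. 2011). Grouped and additive versions were analyzed by Wei and Huang (2010) and Huang et al. (2010). For model (1), Dai and Ma (2012) proved selection consistency of the two-step procedure for bounded $s$ and tunings of a prescribed order. They implemented it with $V$-fold cross validation, and stated as a limitation that their theory does not cover this choice.

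Much of the literature suggests that cross validation should over-select. In fixed dimension this is shown, for various prediction-based criteria, by Shao (1993), Leng et al. (2006) and Wang et al. (2007). Lyu et al. (2024) prove inconsistency results for the cross-validated Lasso. For the adaptive Lasso, numerical evidence is given by Pötscher and Schneider (2009) and Ballout et al. (2023). Consistency has been obtained by changing the criterion, to a high-dimensional BIC (Wang et al. 2013) or to splits with a vanishing training fraction (Feng and Yu 2019). For ordinary $V$-fold cross validation, Chetverikov et al. (2021) bound the error and the size of the Lasso fit, and Zhu and Jiang (2026) compare the selected penalty with the one that is best for prediction. Meinshausen (2007) conjectured that cross validation selects consistently for a related two-step method, the relaxed Lasso.

The present results go beyond this work in three respects. Compared with Dai and Ma (2012), we prove selection consistency of their estimator with both tunings cross-validated, and we let $s$ diverge and the signals vanish. Compared with the consistent tuning rules above, we use the plain minimizer of the cross validation score, with fixed $V$, no refitting and no bound on model size. Finally, our condition is sharp, and it shows that the exponent of the weights decides whether cross validation succeeds. We know of no earlier result of this kind for the adaptive Lasso.

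Section 2 specifies the procedure. Section 3 states the consistency results, and Section 4 gives the example that shows sharpness. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Iterated penalized variable selection

As in Dai and Ma (2012), each $f_j$ is taken to be a combination of $d_j$ known, centered basis functions. Collect these in a vector $Z_j$. For a parametric effect put $Z_j=X_j$ and $d_j=1$. Then
$$Y=\sum_{j=1}^pZ_j^T\beta_j^0+\varepsilon=Z^T\beta^0+\varepsilon .$$
Let $A=\{j:\beta_j^0\ne0\}$ and $s=|A|$. For a subset $I$ of the $n$ observations, define
$$R_I(\beta)=\frac1{2|I|}\sum_{i\in I}(Y_i-Z_i^T\beta)^2 .$$

### 2.1. Iterated penalization

Fix $\gamma>0$ and constants $\omega_j>0$. Dai and Ma use $\omega_j=d_j^{-1/2}$, and Yuan and Lin (2006) use $\omega_j=d_j^{1/2}$. Both are covered. The two estimates based on $I$ are
$$\tilde\beta^I=\arg\min_\beta\Big\{R_I(\beta)+\lambda_1\sum_j\omega_j\|\beta_j\|\Big\},\tag{2}$$
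$$\hat\beta^I=\arg\min_\beta\Big\{R_I(\beta)+\lambda_2\sum_j\frac{\omega_j\|\beta_j\|}{\|\tilde\beta_j^I\|^\gamma}\Big\}.\tag{3}$$
Here $\|\cdot\|$ is the Euclidean norm, and $\hat\beta_j^I=0$ whenever $\tilde\beta_j^I=0$. We drop the superscript for the full sample.

### 2.2. Computation

Both problems are convex. If a minimizer is not unique, we take one with at most $|I|$ nonzero groups, using a fixed rule based on the observations in $I$.

Such a minimizer exists. Suppose that the fitted vectors of the nonzero groups satisfy a linear relation with coefficients $c_j$. Replacing $\beta_j$ by $(1+rc_j)\beta_j$ preserves the fit and changes the penalty linearly in $r$. The slope is zero by optimality, so $r$ can be moved until a group vanishes.

### 2.3. Tuning parameter selection

Fix $V\ge2$ and split the sample, independently of the data, into equal folds $F_1,\dots,F_V$. Their complements $I_1,\dots,I_V$ are the training sets, of size $m=n(V-1)/V$. Given a grid $\Lambda$:

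1. Choose $\hat\lambda_1\in\Lambda$ to minimize $\sum_vR_{F_v}(\tilde\beta^{I_v})$.
2. With $\lambda_1=\hat\lambda_1$, choose $\hat\lambda_2\in\Lambda$ to minimize $\sum_vR_{F_v}(\hat\beta^{I_v})$.
3. Compute (2) and (3) on the full sample at $(\hat\lambda_1,\hat\lambda_2)$.

Ties are broken arbitrarily. The weights are recomputed in each training set, as recommended by Ballout et al. (2023).

Throughout, $\Lambda$ is deterministic, has $p^{O(1)}$ points, and spans at least $[n^{-1-\gamma},1]$ with consecutive ratios at most 2. We call it *fine* if these ratios are at most $1+1/\log p$. A fine grid needs only $O(\log n\log p)$ points.

## 3. Asymptotic selection property

Write $\ell=\log p$ and $\Sigma=E(ZZ^T)$. The model may change with $n$, but the constants below do not. We assume the following.

- **(A1)** For a constant $K_1$, we have $d_j\le K_1$, $K_1^{-1}\le\omega_j\le K_1$, $p\ge n^{1/K_1}$ and $1\le s\le\ell^{K_1}$. Moreover $(s\ell)^{40}\le n$, and
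$$\frac{\min_{j\in A}\|\beta_j^0\|}{s^{(1+\gamma)/(2\gamma)}\sqrt{\ell/n}}\to\infty .$$
- **(A2)** The observations are i.i.d. The error is independent of $Z$, has mean zero and variance $\sigma^2\ge K_2^{-1}$, and satisfies $Ee^{r\varepsilon}\le e^{K_2r^2}$ for all real $r$.
- **(A3)** The coordinates of $Z$ are bounded in absolute value by $K_3$.
- **(A4)** The eigenvalues of $\Sigma$ lie in $[c_l,c_u]\subset(0,\infty)$, and $E(u^TZ)^4\le(n/\ell^2)\|u\|^4$ for all $u$.

Condition (A1) allows every polynomial growth of $p$, and also $p=\exp(n^c)$ for small $c$. The exponent 40 has not been optimized. For bounded $s$, it allows any signal of larger order than $\sqrt{\log p/n}$. Conditions (A2) and (A3) correspond to those of Dai and Ma (2012). Condition (A4) is stronger than their sparse Riesz condition. It is of the kind used by Chetverikov et al. (2021), since cross validation also examines dense fits. No irrepresentable or incoherence condition is imposed.

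The first theorem describes the cross-validated tunings and initial estimates.

**Theorem 1.** *Assume (A1)–(A4). There are constants $c,C>0$ such that the following hold with probability tending to one.*

1. *We have $c\sqrt{\ell/n}\le\hat\lambda_1\le C\sqrt{\ell/n}$. The full-sample estimate $\tilde\beta$ selects all of $A$ and at most $Cs$ covariates in total, and $\|\tilde\beta-\beta^0\|^2\le Cs\ell/n$.*
2. *If $\Lambda$ is fine, each training estimate $\tilde\beta^{I_v}$ has at least $s\ell^{1/6}/2$ false positives with norm at least $c\log\ell/\sqrt{n\ell}$.*
3. *If $\Lambda$ is fine, then*
$$\hat\lambda_2\ge c\sqrt{\frac\ell n}\left(\frac{\log\ell}{\sqrt{n\ell}}\right)^{\gamma}.$$

The first part is the cross-validated counterpart of Theorem 1 of Dai and Ma (2012). The other two parts show that over-selection in the training sets is useful. The false positives predict badly, and so they force the second cross validation to choose a large penalty. This leads to the main result.

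**Theorem 2.** *Assume (A1)–(A4), let $\Lambda$ be fine, and suppose that*
$$s=o\{(\log p)^{1/\gamma-2}(\log\log p)^2\}.\tag{4}$$
*Then the cross-validated iterated estimate satisfies*
$$P\big(\{j:\hat\beta_j\ne0\}=A\big)\to1 .$$

The origin of (4) is as follows. An irrelevant covariate that is correlated with the relevant ones can absorb their shrinkage, and so receive an initial estimate of size $\sqrt{s\ell/n}$. Removing it requires $\lambda_2\gg n^{-1/2}(s\ell/n)^{\gamma/2}$. Condition (4) says precisely that the lower bound in Theorem 1 has this property.

For bounded $s$, condition (4) is equivalent to $\gamma\le1/2$. At $\gamma=1/2$ it permits $s=o\{(\log\log p)^2\}$, and a smaller $\gamma$ permits a power of $\log p$.

## 4. An example

Let $\xi_1,\dots,\xi_p$ be independent uniform signs, and let $s\ge3$ be odd. Take $d_j=\omega_j=1$ and
$$Z_{s+1}=\frac{3\,\mathrm{sign}(\xi_1+\dots+\xi_s)+\xi_{s+1}}{\sqrt{10}},\qquad Z_j=\xi_j\ \ (j\ne s+1),\qquad Y=\beta_*\sum_{j\le s}Z_j+\varepsilon .\tag{5}$$
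Here $\varepsilon\sim N(0,\sigma^2)$, and $p$, $s$ and $\beta_*>0$ are any sequences that satisfy (A1). Similar proxy covariates appear in Zhao and Yu (2006) and van de Geer et al. (2011).

**Theorem 3.** *For $1\le\sigma\le\sqrt2$ and large $n$, model (5) satisfies (A2)–(A4). We have*
$$\liminf_{n\to\infty}P\big(\{j:\hat\beta_j\ne0\}\ne A\big)>0$$
*in each of the following cases.*

1. *The grid is any one allowed in Section 2.3, $\sigma=1$, and $s\ge c_0(\log p)^{1/\gamma-2}(\log\log p)^2$ for some constant $c_0>0$.*
2. *The grid is geometric with ratio 2, $\gamma>0$ is arbitrary, $s=3$, and $\sigma=\sigma_n\in\{1,\sqrt2\}$ is suitably chosen.*

*If $p\le n^{1/5}$, both statements remain true when the squared errors in (2) and (3) are summed instead of averaged.*

Thus (4) is sharp, including its iterated logarithm. For $\gamma>1/2$, the first case applies with $s=3$ and $\beta_*=1$. The implementation of Dai and Ma (2012) uses $\gamma=1$, powers of two and summed errors. With the cross validation carried out as in Section 2.3, it is inconsistent even under their assumptions. Taking $\gamma=1/2$, a fine grid and averaged errors gives consistency for bounded $s$ under (A1)–(A4).

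## 5. Discussion

With prescribed tunings and bounded sparsity, the exponent $\gamma$ has little effect on the theory. With cross-validated tunings it determines whether selection is consistent.

Our assumptions are narrower than those stated by Dai and Ma (2012) in three ways. The number of basis functions per covariate is bounded, (A4) concerns the whole design, and the range of $p$ is smaller than $\log p=o(n)$. We make no claim about joint cross validation of $(\lambda_1,\lambda_2)$, or about weights computed once from the full sample. The results are asymptotic, and no simulations are reported. Since the boundary involves logarithms of $p$, convergence may be slow, particularly near $\gamma=1/2$.

## Appendix

The constants $c,C>0$ do not depend on $n$ and may change between occurrences. Statements about the data hold with probability tending to one, simultaneously for the finitely many samples $I$ involved. Matrix norms are operator norms, and $\|u\|_1=\sum_j\|u_j\|$. Put
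$$t=\frac{\log\ell}{\sqrt\ell},\qquad\zeta=(\log\ell)^{3/2},\qquad\rho=(s\ell)^{-19},\qquad L=\lceil\log^2\ell\rceil .$$

**Rescaling.** Let $\alpha=\sqrt m\beta^0$, $a=\min_{j\in A}\|\alpha_j\|$, $\lambda=\sqrt m\lambda_1$ and $\mu=m^{(1+\gamma)/2}\lambda_2$. By (A1),
$$\sqrt{s\ell}=o(a),\qquad\sqrt s\,a^{-\gamma}=o\{(s\ell)^{-\gamma/2}\}.\tag{6}$$
For a fold, a training set or the full sample $I$, define
$$H=\frac1{|I|}\sum_{i\in I}Z_iZ_i^T,\qquad h=\frac{\sqrt m}{|I|}\sum_{i\in I}Z_i\varepsilon_i,\qquad g_j=h_j-H_{jA}H_{AA}^{-1}h_A .$$
The errors $e=\sqrt m(\tilde\beta^I-\beta^0)$ and $\hat e=\sqrt m(\hat\beta^I-\beta^0)$ minimize
$$\tfrac12u^THu-h^Tu+\sum_j\tau_j\omega_j\|\alpha_j+u_j\|,\tag{7}$$
with $\tau_j=\lambda$ in the first step and $\tau_j=\mu/\|\alpha_j+e_j\|^\gamma$ in the second. For a training set with held-out fold $F$, the validation loss is, up to scaling and an additive constant,
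$$D_F(u)=u^TH_Fu-2h_F^Tu .$$

The Karush–Kuhn–Tucker (KKT) conditions for (7) require $h_j-(Hu)_j$ to be a subgradient of $\tau_j\omega_j\|\cdot\|$ at $\alpha_j+u_j$. Its norm is thus at most $\tau_j\omega_j$, with equality if $\alpha_j+u_j\ne0$. We use two standard facts about the problem restricted to a set $Q\supset A$ on which $H_{QQ}$ has eigenvalues at least $c$.

- **(P1)** A vector that satisfies the restricted KKT conditions up to a residual of norm $r$ lies within $r/c$ of the restricted minimizer.
- **(P2)** If the restricted minimizer satisfies the KKT inequalities strictly outside $Q$, it is the unique unrestricted minimizer. This is the witness argument of Wainwright (2009).

**Neighbors.** Call $j\ne k$ neighbors if $\|\Sigma_{jk}\|>\rho$, and measure distances in the resulting graph. Since $\sum_k\|\Sigma_{jk}\|^2\le K_1c_u^2$, each group has at most $\ell^C$ neighbors. Hence at most $\exp(C\log^3\ell)$ groups lie within distance $L+2$ of $A$. Let $\mathcal C$ be the set of groups within distance $L+1$ of $A$.

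Given the covariates, the coordinates of $h$ and $g$ are subgaussian with bounded parameter. Hoeffding's inequality and union bounds give
$$\max_{j,k}\|H_{jk}-\Sigma_{jk}\|\le\rho,\qquad\|h_j\|+\|g_j\|\le\begin{cases}C\sqrt\ell&\text{for all }j,\\ C\zeta&\text{if }\operatorname{dist}(j,A)\le L+2.\end{cases}\tag{8}$$
Thus $\|H_{jk}\|\le2\rho$ for distinct non-neighbors. If $|Q|\le s\ell^{10}$, the eigenvalues of $H_{QQ}$ lie in $[c_l/2,2c_u]$, and
$$\|(Hu)_Q\|^2\le2c_u\,u^THu\quad\text{for every }u.\tag{9}$$

### Lemma 1

*In either step, suppose that the training errors at some grid point satisfy $u^TH_Fu\le Cs\ell$ in all folds. Then the training errors at the cross-validated point satisfy $\|u\|^2\le C's\ell$. In the first step they also satisfy $u^THu\le C's\ell^6$.*

**Proof.** This is the usual held-out comparison, as in Chetverikov et al. (2021). Counting all pairs in $\Lambda^2$, there are $p^{O(1)}$ candidate errors $u$, each independent of $F$.

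The average of $N$ i.i.d. copies of a nonnegative variable $X$ is below $EX/2$ with probability at most $\exp\{-N(EX)^2/(8EX^2)\}$. For $X=(Z^Tu)^2$, (A4) makes this at most $e^{-c\ell^2}$. Together with (A2), a union bound gives, for all candidates,
$$u^TH_Fu\ge c_l\|u\|^2/2,\qquad|h_F^Tu|\le C(\ell\,u^TH_Fu)^{1/2}.$$
Therefore $\frac12u^TH_Fu-C\ell\le D_F(u)\le2u^TH_Fu+C\ell$. Summing over the folds proves the first claim.

For the second claim we use the following result of Rudelson and Zhou (2013). For i.i.d. vectors in $\mathbb R^q$ with bounded coordinates and well-conditioned $\Sigma$, if $k\log q\log^3n=o(n)$, then $u^THu\le2u^T\Sigma u$ for all $k$-sparse $u$ with probability tending to one. Since $\log n=O(\ell)$, we may take $k=\lceil n/\ell^5\rceil$. A first-step error has $O(n)$ nonzero coordinates. Splitting it into $O(\ell^5)$ pieces gives $u^THu\le C\ell^5\|u\|^2$. ∎

Let $G\sim N(0,\sigma^2\Sigma)$ and $P_j(x)=P(\|G_j\|>x\omega_j)$. For fixed $k>0$, define $x_k$ by
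$$\sum_jP_j(x_k)=s\ell^k .$$
We say that group $j$ *exceeds* $x$ if $\|h_j\|>x\omega_j$.

### Lemma 2

*For fixed $0<k<k'$, we have $x_k\asymp\sqrt\ell$ and $x_k-x_{k'}\asymp t$. On a training set:*

1. *for each fixed $0<k\le9$, between $s\ell^k/2$ and $2s\ell^k$ groups exceed $x_k$;*
2. *no group exceeds $x_9+Ct$;*
3. *no two distinct groups within distance two of each other both exceed $x_9-1$.*

*On the full sample, no group exceeds $x_9-1$.*

**Proof.** The density of $\|G_j\|/\omega_j$ is proportional to $x^{d_j-1}\int\exp\{-x^2b(v)/2\}\,dv$, where the integral is over the unit sphere and $c\le b(v)\le C$. For large $x$, its logarithmic derivative lies between $-Cx$ and $-cx$. Integrating the tail gives
$$cx\le-(\log P_j)'(x)\le Cx\tag{10}$$
for all large $x$, uniformly in $j$. The claims about $x_k$ follow.

We pass from $h$ to $G$ in the manner of Cai et al. (2013), using Theorem 1.1 of Zaitsev (1987). Suppose that independent centered vectors $U_i\in\mathbb R^r$ satisfy
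$$|E(v^TU_i)^2(u^TU_i)^{k-2}|\le\tfrac12k!\,(\eta\|u\|)^{k-2}E(v^TU_i)^2$$
for all $u,v$ and all integers $k\ge3$. Let $X=\sum_iU_i$, and let $X'$ be centered normal with the same covariance. The theorem states that, for every Borel set $B$ and every $\delta>0$,
$$P(X\in B)\le P\{\operatorname{dist}(X',B)\le\delta\}+C_re^{-\delta/(C_r\eta)},$$
and that the same holds with $X$ and $X'$ interchanged.

By (A2) and (A3), this applies to one or two groups of $h$ with $\eta=Cn^{-1/2}$. Take $\delta=1/\ell$. By (10), uniformly for $x\asymp\sqrt\ell$,
$$P(j\text{ exceeds }x)=(1+o(1))P_j(x)+O(p^{-3}).\tag{11}$$
For distinct non-neighbors $i,j$, the joint density of $(G_i,G_j)$ is $1+O(\rho\ell)$ times the product of its marginals on a ball of radius $C\sqrt\ell$. The complement of this ball has probability at most $p^{-3}$. Hence
$$P(i,j\text{ both exceed }x)\le(1+o(1))P_i(x)P_j(x)+O(p^{-3}).\tag{12}$$

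Now let $i\ne j$ be arbitrary. Consider $X=u^TG_i/\omega_i$ and $X'=v^TG_j/\omega_j$ for unit vectors $u,v$, and let $\varsigma^2$ be the largest variance of any such variable. By (A4), $\operatorname{var}(X-X')\ge4c$, so that $\operatorname{var}\{(X+X')/2\}\le\varsigma^2-c$. A union bound over nets of the two spheres, with a small fixed mesh $\epsilon$, gives
$$\begin{aligned}P(i,j\text{ both exceed }x_9-1)&\le C\exp\Big\{-\frac{(1-\epsilon)^2(x_9-2)^2}{2(\varsigma^2-c)}\Big\}+O(p^{-3})\\&\le p^{-c'}\{P_i(x_9)+P_j(x_9)\}+O(p^{-3}).\end{aligned}$$
The last step uses $P_i(x)+P_j(x)\ge P\{N(0,\varsigma^2)>x\}$.

Each group has at most $\ell^C$ others within distance two. The expected number of pairs excluded by claim 3 is therefore $o(1)$, which proves that claim. Combining this bound with (11) and (12), the number of groups exceeding $x_k$ has mean $(1+o(1))s\ell^k$ and variance $o(s^2\ell^{2k})$. This proves claim 1. Claim 2 follows from (10), (11) and $s\le\ell^{K_1}$.

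On the full sample, claim 2 applies to $\sqrt{n/m}\,h$. Finally, $\sqrt{m/n}\,(x_9+Ct)<x_9-1$ for large $n$. ∎

Let $e^\circ(\lambda)$ minimize the first-step criterion with $h$ replaced by $h^\circ=(h_j1\{j\in\mathcal C\})_j$. Let $\bar e(\lambda)$ be the deterministic minimizer obtained by replacing $(H,h)$ with $(\Sigma,0)$.

### Lemma 3

*Fix $C_0$. The following hold uniformly for $\lambda,\lambda'\in[x_8,C_0\sqrt\ell]$.*

1. *Both $e^\circ$ and $\bar e$ have $O(s)$ nonzero groups and norm of order $\sqrt{s\ell}$. The set $Q=A\cup\{j:\|h_j^\circ-(He^\circ)_j\|>\lambda\omega_j/2\}$ contains the support of $e^\circ$ and has $O(s)$ elements.*
2. *The support of $e^\circ$ lies within distance $L$ of $A$, and $Q\subset\mathcal C$.*
3. *$\|e^\circ(\lambda)-\bar e(\lambda')\|\le C\sqrt s\,(\zeta+|\lambda-\lambda'|)$.*
4. *For a training set and $\lambda>\lambda'$,*
$$D_F(e^\circ(\lambda))-D_F(e^\circ(\lambda'))\ge cs\sqrt\ell\,(\lambda-\lambda').$$

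**Proof.** *Claim 1.* We have $\|h_j^\circ\|\le C\zeta\le\lambda\omega_j/2$. Comparing $u=e^\circ$ with zero gives
$$\tfrac12u^THu+\tfrac\lambda2\sum_{j\notin A}\omega_j\|u_j\|\le\tfrac{3\lambda}2\sum_{j\in A}\omega_j\|u_j\|.\tag{13}$$
Thus $\|u\|_1\le C\sqrt s\|u\|$. By (8), $u^THu\asymp\|u\|^2$, and so $\|u\|\le C\lambda\sqrt s=o(a)$.

It follows that $\alpha_j+u_j\ne0$ on $A$. The KKT conditions give $\|(Hu)_j\|\ge\lambda\omega_j/2$ there, and (9) yields $\|u\|\ge c\lambda\sqrt s$. Each $j\in Q\setminus A$ has $\|(\Sigma u)_j\|\ge\lambda\omega_j/4$, so $|Q|\le Cs$. The same argument applies to $\bar e$.

*Claim 2.* We use a nonlinear analogue of the decay argument of Demko et al. (1984). Put $r=(H-\Sigma)e^\circ$, so that $\max_j\|r_j\|=o(1)$, and define
$$\mathcal T(u)=\arg\min_w\Big\{\tfrac{c_u}2\|w-u\|^2+w^T(\Sigma u+r-h^\circ)+\lambda\sum_j\omega_j\|\alpha_j+w_j\|\Big\}.$$
Proximal maps are nonexpansive, so $\mathcal T$ is a contraction with factor $1-c_l/c_u$. Its fixed point is $e^\circ$. For $j\notin A$,
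$$\|c_uu_j-(\Sigma u)_j\|\le\lambda\omega_j/2\quad\Longrightarrow\quad\mathcal T(u)_j=0.\tag{14}$$

The iterates $u^{(i)}=\mathcal T^i(0)$ have norm at most $2\|e^\circ\|$. By (14), each has at most $Cs$ nonzero groups, and hence $\|u^{(i)}\|_1\le Cs\lambda$. If $j$ is neither in nor adjacent to the support of $u^{(i)}$, the norm in (14) is at most $C\rho s\lambda=o(1)$. By induction, $u^{(i)}$ is supported within distance $i-1$ of $A$.

Since $\|u^{(L)}-e^\circ\|=o(1)$, (14) applies to $e^\circ$ at every group farther than $L$ from $A$. Thus $e^\circ$ vanishes there. Outside $\mathcal C$ we then have $h_j^\circ=0$ and $\|(He^\circ)_j\|=o(1)$, so $Q\subset\mathcal C$.

*Claim 3.* The vector $e^\circ(\lambda)$ satisfies the KKT conditions for $\bar e(\lambda')$ up to a residual of at most $C(\zeta+|\lambda-\lambda'|)$ per group. Apply (P1) on the union of $A$ and the two supports.

*Claim 4.* Put $\theta=e^\circ(\lambda)/\lambda$ and $\theta'=e^\circ(\lambda')/\lambda'$. The KKT conditions say that $h_j^\circ/\lambda-(H\theta)_j$ is a subgradient of $\omega_j\|\cdot\|$ at $\alpha_j+\lambda\theta_j$. Replace $\lambda$ by $\lambda'$ while keeping $\theta$ fixed. For $j\notin A$ the subdifferential is unchanged. For $j\in A$ it moves by at most $C(\lambda-\lambda')\|\theta_j\|/a$. By (P1), on the union of $A$ and the two supports,
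$$\|\theta-\theta'\|\le C(\lambda-\lambda')\sqrt s\,(\zeta/\ell+1/a)=(\lambda-\lambda')\,o(\sqrt{s/\ell}).$$
Consequently $e^\circ(\lambda)\pm e^\circ(\lambda')=(\lambda\pm\lambda')\{\theta+o(\sqrt s)\}$, where $\|\theta\|\asymp\sqrt s$. All these vectors are supported on $O(s)$ groups of $\mathcal C$. The identity
$$D_F(u)-D_F(u')=(u-u')^TH_F(u+u')-2h_F^T(u-u')$$
now gives the lower bound $(\lambda-\lambda')s(c\sqrt\ell-C\zeta)$. ∎

### Lemma 4

*The following hold uniformly for $\lambda\in[x_8,C_0\sqrt\ell]$. If no group exceeds $\lambda-1$, then $e=e^\circ$. In particular, this is so on the full sample.*

*On a training set, let $S$ be the set of groups exceeding $x_9$. Then $S$ is neither in nor adjacent to $\mathcal C$, the vector $e$ is supported on $Q\cup S$, and*
$$\|e-e^\circ-e^S\|\le C(s\ell)^{-6}.$$
*Here $e^S$ is supported on $S$, with $\|e_j^S\|\asymp(\|h_j\|-\lambda\omega_j)_+\le Ct$.*

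**Proof.** The first assertion follows from Lemma 3 and (P2).

For the second, the position of $S$ follows from (8). For $j\in S$, let $e_j^S$ minimize $\frac12w^TH_{jj}w-h_j^Tw+\lambda\omega_j\|w\|$. Its KKT condition gives the stated order, and Lemma 2 gives the bound $Ct$. At most $2s\ell^8$ of these blocks are nonzero, so $\|e^\circ+e^S\|\le C\sqrt s\,\ell^4$.

No member of $S$ is a neighbor of another member of $Q\cup S$. Hence $e^\circ+e^S$ satisfies the KKT conditions on $Q\cup S$ up to a residual of norm
$$2\rho\,|Q\cup S|\,\|e^\circ+e^S\|\le C\rho s^{3/2}\ell^{13}\le C(s\ell)^{-6}.$$
By (P1), the minimizer $u$ restricted to $Q\cup S$ obeys the claimed approximation.

It remains to check (P2), that is, to bound $\|h_j-(Hu)_j\|$ for $j\notin Q\cup S$. There are three cases.

- If $j\in\mathcal C$, the norm is at most $\lambda\omega_j/2+o(1)$.
- If $j\notin\mathcal C$ has no neighbor in $S$, the norm is at most $x_9\omega_j+O(1/\ell)$.
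- If $j\notin\mathcal C$ has a neighbor in $S$, Lemma 2 shows that it has only one, and that $j$ does not exceed $x_9-1$. The norm is at most $(x_9-1)\omega_j+Ct$.

Each bound is less than $\lambda\omega_j$, because $\lambda\ge x_8\ge x_9+ct$. ∎

### Proof of Theorem 1

*Part 1.* Choose a grid point with $\lambda\in[x_9+2,2x_9+4]$. There $e=e^\circ$ on every training set, so Lemma 1 applies. At the cross-validated value $\hat\lambda$, every training error satisfies
$$\|e\|^2\le Cs\ell,\qquad e^THe\le Cs\ell^6.\tag{15}$$

Suppose that $\hat\lambda<x_8$. Each group exceeding $x_7$ then has $\|(He)_j\|\ge ct$, by the KKT conditions. Lemma 2 and (9) give
$$e^THe\ge cs\ell^7t^2=cs\ell^6\log^2\ell,$$
which contradicts (15). Hence $\hat\lambda\ge x_8$.

Next suppose that $\hat\lambda\ge2\max_j\|h_j\|/\omega_j$. Then (13) holds for $e$, so $e^THe\le C\|e\|^2$. By (6) and (15), all groups in $A$ are selected, and thus $\|(He)_j\|\ge\hat\lambda\omega_j/2$ on $A$. By (9), $s\hat\lambda^2\le Cs\ell$. In every case, therefore,
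$$x_8\le\hat\lambda\le C\sqrt\ell .\tag{16}$$
On the full sample, Lemma 4 gives $e=e^\circ(\hat\lambda)$. Lemma 3 and (6) complete this part.

*Part 2.* Let $S'$ be the set of groups exceeding $x_{1/3}$ on a training set. It is independent of $F$ and has at most $2s\ell^{1/3}$ members. Hence $\sum_{j\in S'}\|h_{F,j}\|=O_p(s\ell^{1/3})$.

For $\lambda\in[x_{1/3},C\sqrt\ell]$, the vector $e^S$ is supported on $S'$. Its interaction with $e^\circ$ in $D_F$ is at most $4\rho\|e^\circ\|_1\|e^S\|_1=o(1)$. The remainder in Lemma 4 changes $D_F$ by at most $C(s\ell)^{-6}\sqrt s\,\ell^5=o(1)$. Thus, uniformly in this range,
$$D_F(e)=D_F(e^\circ)+O_p\{s\ell^{1/3}(t^2+t)\}+o(1)=D_F(e^\circ)+o_p(s).$$

A fine grid has a point $\lambda'\in[x_{1/3},x_{1/4}]$, since this interval has relative length of order $\log\ell/\ell$. For all $\lambda\in[x_{1/5},C\sqrt\ell]$, claim 4 of Lemma 3 gives
$$D_F(e(\lambda))-D_F(e(\lambda'))\ge cs\log\ell-o_p(s)>0 .$$
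This holds in every fold, so
$$x_8\le\hat\lambda<x_{1/5}.\tag{17}$$
At least $s\ell^{1/6}/2$ groups exceed $x_{1/6}$. By Lemma 4, each of them lies outside $A$ and has $\|e_j\|\ge ct$. Rescaling proves part 2.

*Part 3.* Fix $\lambda=\hat\lambda$, and let $\tau_j$ now denote the second-step weights. On the training sets and the full sample, $\|e\|\le C\sqrt{s\ell}$. By (6), uniformly in $\mu$,
$$\|\tau_A\|\le C\sqrt s\,\mu a^{-\gamma}=o\{\mu(s\ell)^{-\gamma/2}\}=o\big(\min_{j\notin A}\tau_j\big).\tag{18}$$
The second-step minimizer restricted to $A$ is $u_A=H_{AA}^{-1}(h_A-z_A)$, where $\|z_A\|\le C\|\tau_A\|$. For $j\notin A$ it has $h_j-(Hu)_j=g_j+H_{jA}H_{AA}^{-1}z_A$. By (18) and (P2),
$$\mu\ge2\max_{j\notin A}\frac{\|g_j\|\,\|e_j\|^\gamma}{\omega_j}\quad\Longrightarrow\quad\hat e_{A^c}=0,\quad\|\hat e\|\le C(\sqrt{s\ell}+\|\tau_A\|).\tag{19}$$

By (8), a grid point with $\mu$ a large constant multiple of $\sqrt\ell\,(s\ell)^{\gamma/2}$ satisfies this condition, and there $\|\tau_A\|=o(\sqrt\ell)$. Lemma 1 therefore applies to the second step. At the cross-validated value $\hat\mu$, every training error satisfies
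$$\|\hat e\|^2+\hat e^TH\hat e\le Cs\ell.\tag{20}$$
The bound on the second term uses the fact that $\hat e$ is supported on $Q\cup S$. Neither (19) nor (20) requires a fine grid.

Suppose that $\hat\mu\le c_1\sqrt\ell\,t^\gamma$, with $c_1$ small. Each group exceeding $x_{1/6}$ has $\|e_j\|\ge ct$, so $\tau_j\le x_{1/6}/2$. Its KKT condition gives $\|(H\hat e)_j\|\ge c\sqrt\ell$. By (9), $\hat e^TH\hat e\ge cs\ell^{7/6}$, which contradicts (20). Hence
$$\hat\mu\ge c_1\sqrt\ell\,t^\gamma,\tag{21}$$
which is part 3. ∎

### Proof of Theorem 2

Work on the full sample, and write $\bar e=\bar e(x_8)$. By (17) and Lemmas 3 and 4, the vector $e$ is supported on $\mathcal C$ and $\|e-\bar e\|\le C\sqrt s\,\zeta$.

Since $\bar e$ is deterministic and each $g_j$ has bounded moments,
$$\max_j\|g_j\|\,\|\bar e_j\|^\gamma\le\Big(\sum_j\|g_j\|^{2/\gamma}\|\bar e_j\|^2\Big)^{\gamma/2}=O_p\{(s\ell)^{\gamma/2}\}.$$
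Using (8) on $\mathcal C$, we obtain
$$\max_{j\notin A}\|g_j\|\,\|e_j\|^\gamma\le O_p\{(s\ell)^{\gamma/2}\}+C\zeta(\sqrt s\,\zeta)^\gamma=O_p\{(s\ell)^{\gamma/2}\}.$$
Condition (4) is equivalent to $(s\ell)^{\gamma/2}=o(\sqrt\ell\,t^\gamma)$. By (21), the condition in (19) holds at $\hat\mu$. Thus no covariate outside $A$ is selected.

By (6) and (20), each training fit at $\hat\mu$ keeps all of $A$. Its KKT conditions give
$$\|\tau_A\|\le C\|(h-H\hat e)_A\|\le C\sqrt{s\ell}.$$
For $j\in A$, the training and full-sample weights both equal $(1+o(1))\hat\mu\|\alpha_j\|^{-\gamma}$. The same bound therefore holds on the full sample. Now (19) gives $\|\hat e\|\le C\sqrt{s\ell}<a$, so every covariate in $A$ is selected. ∎

### Proof of Theorem 3

*The design.* Let $W=\{1,\dots,s+1\}$, $b=E(Z_{s+1}Z_A)$ and $M=E|\xi_1+\dots+\xi_s|$. Every entry of $b$ equals $3M/(s\sqrt{10})$. By Khintchine's inequality, $\sqrt{s/2}\le M\le\sqrt s$. Hence $\|b\|^2\le9/10$, and for $s\ge3$,
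$$\kappa:=\frac{\sum_jb_j-1}{1-\|b\|^2}\asymp\sqrt s .$$
The eigenvalues of $\Sigma$ are $1$ and $1\pm\|b\|$, and $E(u^TZ)^4\le C\|u\|^4$. Thus (A2)–(A4) hold, and $\mathcal C=W$.

*The first step.* The KKT conditions show that $\bar e_W(\lambda)=-\lambda\Sigma_{WW}^{-1}\mathbf 1$, whose last coordinate is $\lambda\kappa$. By (16) and Lemmas 3 and 4,
$$e_{s+1}=(1+o(1))\hat\lambda\kappa$$
on the training sets and the full sample. Put $\tau=\mu/(\hat\lambda\kappa)^\gamma$. Then $\tau_{s+1}=(1+o(1))\tau$, and $\|\tau_A\|=o(\tau)$ by (18).

We claim that on every training set,
$$\tau_j\ge c\tau\sqrt\ell\qquad(j\notin W).\tag{22}$$
In case 1, Lemma 4 gives $|e_j|\le Ct$. Hence $\tau_j\ge c\tau(\sqrt{s\ell}/t)^\gamma$, and the lower bound on $s$ gives (22).

In case 2, the levels $x_k$ are proportional to $\sigma$, and the ratio of the endpoints of $[x_8,x_9+2]$ tends to one. For at least one $\sigma\in\{1,\sqrt2\}$, this interval contains no grid point. For that choice, (16) gives $\hat\lambda>x_9+2$. By Lemma 4, $e=e^\circ$, so $\tau_j=\infty$ outside $W$.

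*The second step.* For a sample $I$, let $y^I=H_{WW}^{-1}h_W$ be the least squares error on $W$. The second-step minimizer restricted to $W$ is
$$u=y^I-H_{WW}^{-1}z,\qquad\|z\|\le C\tau,\tag{23}$$
where $z$ is the subgradient of the penalty. For $j\notin W$, we have $|h_j-(Hu)_j|\le C\sqrt\ell+o(\tau)$. By (22) and (P2), there is a constant $\tau_*$ such that (23) is the training solution whenever $\tau\ge\tau_*$.

Let $\Pi$ be the projection onto the plane spanned by $\mathbf 1_A$ and the last coordinate vector $v_*$ of $\mathbb R^W$. For a constant $T$ to be chosen, define the event
$$E_T=\{\|\Pi y^F-Tv_*\|\le1\text{ for every fold }F\}.$$
Given the covariates, the $y^F$ are independent centered normal vectors whose covariance eigenvalues are bounded above and away from zero. Hence $\liminf P(E_T)>0$ and $\|y^F\|=O_p(\sqrt s)$.

By (8), each $y^I$ differs by $o_p(1)$ from the average of the $y^F$ over the folds in $I$. On $E_T$, therefore, $\|\Pi y^I-Tv_*\|\le2$. The constants in the rest of the proof do not depend on $T$.

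Consider a training solution of the form (23) with $\|u\|\le C\sqrt{s\ell}$. Its fitted coefficients on $A$ are positive, so
$$z_j=\mu a^{-\gamma}\{1+O(|e_j|/a)\}\qquad(j\in A).$$
This gives $\|z-\Pi z\|=o(\|z\|/\sqrt s)$. With all matrices restricted to $W$,
$$D_F(u)-D_F(y^I)=z^TH^{-1}H_FH^{-1}z-2z^TH^{-1}H_F(y^I-y^F).$$
Here $H^{-1}H_F$ differs from the identity by $O(s\rho)$. On $E_T$ it follows that
$$c\|z\|^2-C\le D_F(u)-D_F(y^I)\le C\|z\|^2+C.\tag{24}$$

Let $\hat\tau$ be the cross-validated value of $\tau$, and suppose that $\hat\tau\ge\tau_*$. By (20), inequality (24) applies at $\hat\tau$. It also applies at a grid point with $\tau\in[\tau_*,2\tau_*]$, where $\|z\|\le C$. Comparing the two scores shows that $\|z\|\le C$ in every fold at $\hat\tau$.

For large $T$, (23) then gives $u_{s+1}\ge T-C>0$. The KKT condition at this coordinate is thus an equality, $z_{s+1}=(1+o(1))\hat\tau$. Hence $\hat\tau\le C$. This bound is trivial if $\hat\tau<\tau_*$, so it holds on $E_T$ in either case.

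Suppose finally that the full-sample estimate has support $A$. It is then also the minimizer restricted to $W$, and (23) gives
$$0=\hat e_{s+1}\ge T-2-C\hat\tau\ge T-C .$$
This is impossible for a large fixed $T$. The probability of incorrect selection is therefore at least $P(E_T)-o(1)$.

*Summed errors.* Summing instead of averaging relabels the grid, and multiplies both tunings by $\pi=m/n$ in the full-sample fit. The analysis of the training sets is unchanged.

If $p\le n^{1/5}$, then $\|H-\Sigma\|\le Cp\sqrt{\ell/n}$ and $\|e\|\le C\sqrt{p\ell}$ on the full sample. Hence $\|(H-\Sigma)e\|=o(1)$. Since $\Sigma$ is block diagonal, (P1) gives $\|e_W-\bar e_W(\pi\hat\lambda)\|\le C\sqrt s\,\zeta$. The full-sample weights on $W$ therefore change only by a bounded factor, and the preceding contradiction still applies. ∎
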